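# Preference-centric Bandits without Continuity or Concavity: Near-optimal Smoothed Regret for Monotone Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-centric bandits score a policy by a functional of the mixture of distributions that it plays. Existing guarantees for learning mixtures require this functional to be continuous. Outage capacity and hard latency targets are discontinuous, and their worst-case regret need not vanish. This paper shows that a small random perturbation of the channel removes the obstacle. Take any bounded metric that is monotone in stochastic dominance, and any $K$ arms satisfying an upper-tail condition. The condition holds for finite-state channels, and it holds for arbitrary channels when the metric is outage capacity. Give each arm an independent random blockage probability of order $\delta$. A horizon-aware policy then has regret $\tilde O(K^{7/2}(\delta^3T)^{-1/2})$, averaged over the blockage probabilities. A two-arm lower bound shows that the dependence on $\delta$ and $T$ is optimal up to logarithms. Consequently, every bounded monotone metric admits regret $\tilde O(T^{-1/2})$ on almost every finite-alphabet instance. The policy is not claimed to be computationally efficient.

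## 1 Introduction

Wireless service requirements are usually thresholds. A rate counts only if it is sustained in a prescribed fraction of slots, and a latency target is either met or missed. Tatlı and Tajer [13] proposed learning such objectives with preference-centric bandits [11, 12]. In this framework a preference metric (PM) is applied to the mixture of arm distributions that a policy plays. They named outage capacity, latency, and fairness as the target metrics.

The available theory does not reach the threshold forms of these targets. The guarantees in [11, 12, 13] assume Hölder continuity, and the bound in [13] is at best $\tilde O(T^{-1/3})$. The framework of [5] assumes a modulus of continuity and that a single arm is optimal. Regret $\tilde O(T^{-1/2})$ is known for Lipschitz concave objectives [1, 3], and [4] treats differentiable concave functionals. Without concavity, even the smooth mean-variance criterion has worst-case regret of order at least $T^{-1/3}$ [14]. For discontinuous metrics the worst-case regret can be constant, because a pull cannot be undone and one wrong pull can cross a threshold.

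This paper asks whether these difficulties persist on typical channels. We use smoothed analysis [10]. An adversary chooses the metric and the arms. Each arm is then given a random blockage probability of order $\delta$, which is fixed over time and unknown to the learner. For bounded monotone metrics, a known horizon, and an upper-tail condition (Assumption 1), we prove that the worst-case smoothed regret is

$$\tilde\Theta\Big(\min\big\{1,\ (\delta^3T)^{-1/2}\big\}\Big)$$

when the number of arms and the constant in the tail condition are fixed. The upper bound is polynomial in the number of arms. Thus $\delta\approx T^{-1/3}$ is the threshold at which the whole class becomes learnable. For fixed $\delta$, an arbitrary monotone metric is learnable at rate $\tilde O(T^{-1/2})$, and this rate is unavoidable even for the Lipschitz concave PM of [13]. Unlike the bounds cited above, ours hold on average or almost everywhere. Section 3 shows that they cannot hold on every instance.

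The algorithm follows an optimistic mixture and abandons it when a very different mixture looks equally good at nearly the same cost in time slots. The analysis treats each level of the metric separately. It shows that losing a level requires two coincidences, one in the relative qualities of the arms and one in their common scale. Our bound on the first adapts the isolation lemma [9] and the gap arguments of Beier and Vöcking [2]. The abandonment test and the bound on the second are, to our knowledge, new. Averaging bandit regret over a smooth prior goes back at least to [7], and smoothed contexts were studied in [6].

Section 2 sets up the framework. Section 3 describes the wireless metrics it covers and gives the lower bounds. Section 4 presents the algorithm and its guarantee, and Section 5 concludes. The proofs are in the appendix.

## 2 PM-centric Bandit Framework

**Stochastic bandit model.** Each arm $i\in[K]$ generates i.i.d. outcomes $X\in[0,\infty)^d$, where larger values are better. The coordinates may represent different users or different service measures. The *tail profile* of arm $i$ is $S_i(j,x)\triangleq\mathbb P(X(j)>x)$, for $j\in[d]$ and $x\ge0$. A policy $\pi$ selects one arm per slot and observes its outcome. It knows the horizon $T\geq2$. Let $\tau_T(i)$ be the number of times it selects arm $i$.

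**Preference metric.** A *monotone PM* is a known measurable map $U$ from tail profiles to $[0,1]$ such that $U(S)\le U(S')$ whenever $S\le S'$ pointwise. No continuity or concavity is assumed. For $d=1$ and rewards in $[0,1]$, the class contains the distortion PMs

$$U_h(S)=\int_0^1h(S(x))\,\mathrm dx$$

of [13], for every nondecreasing $h:[0,1]\to[0,1]$.

**Mixture-centric regret.** As in [13], the regret on an instance $\nu$ is

$$\mathfrak R^\pi_\nu(T)\triangleq\sup_{\alpha\in\Delta^{K-1}}U\Big(\sum_i\alpha(i)S_i\Big)-\mathbb E^\pi_\nu\Big[U\Big(\sum_i\frac{\tau_T(i)}{T}S_i\Big)\Big].\tag{1}$$

We also consider the criterion of [5], which scores the empirical tail profile $\hat S_T$ of the $T$ observed outcomes. The *delivered regret* is $\sup_{\pi'}\mathbb E^{\pi'}_\nu[U(\hat S_T)]-\mathbb E^\pi_\nu[U(\hat S_T)]$, where $\pi'$ may know $\nu$.

**Random blockage.** Fix a *nominal* instance $\nu$ and $\delta\in(0,1/2]$. For $\theta\in[0,\delta]^K$, the instance $\nu_\theta$ independently replaces each outcome of arm $i$ by the zero vector with probability $1-e^{-\theta_i}$. Its tail profiles are $e^{-\theta_i}S_i$. The *smoothed regret* is

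$$\bar{\mathfrak R}^\pi_{\nu,\delta}(T)\triangleq\mathbb E_\theta\big[\mathfrak R^\pi_{\nu_\theta}(T)\big],\qquad\theta\sim\mathrm{Unif}([0,\delta]^K).\tag{2}$$

The oracle in (1) knows $\nu_\theta$. The learner knows neither $\nu$ nor $\theta$.

## 3 Applications to Wireless Communication Metrics

### 3.1 Outage, Latency, and Fairness

With rates normalized to $[0,1]$, each of the following is a monotone PM.

- **Outage capacity.** The quantity $C_{\rm out}(\gamma)=\sup\{R:\mathbb P(X<R)\le\gamma\}$ equals $U_h$ for $h(u)=\mathbb 1\{u\ge1-\gamma\}$.
- **Throughput under a hard latency target.** One coordinate is the rate, and another indicates that the deadline was met. The PM is the mean rate if the violation probability is at most $\gamma$, and zero otherwise.
- **Fairness.** With one coordinate per user, the PM may be a percentile of the users' mean rates, or the fraction of users whose outage targets are met.

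In [13], outage capacity is approached through the concave distortion $h(u)=\min\{u/(1-\gamma),1\}$. These are different objectives. In the two-state example of that paper, rates 2 and 3 have the same PM, while their outage capacities are 2 and 0. Our framework covers both objectives.

Outage capacity cannot be learned on every instance. Take two Bernoulli arms, one with success probability exactly $1-\gamma$ and one with a smaller success probability. The oracle obtains 1, and a single pull of the worse arm reduces the PM to 0. The regrets on the two labelings of this instance therefore sum to at least 1, for every policy and horizon.

### 3.2 Rate Selection: Lower Bounds

In rate selection, arm $i$ delivers rate $r_i$ with probability $p_i$ and zero otherwise. Blockage changes $p_i$ to $e^{-\theta_i}p_i$, so it stays within the model.

**Theorem 1 (Lower bounds).** *The following hold for every horizon and every policy, even one that knows the nominal instance.*

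1. *Let $U=\frac12\big(C_{\rm out}(\frac12)+C_{\rm out}(\frac34)\big)$. For every $\delta\in(0,1/2]$ there is a nominal instance with two rates and success probabilities at least $1/4$ for which*
$$\bar{\mathfrak R}^\pi_{\nu,\delta}(T)\ge\tfrac1{48}\min\big\{1,(\delta^3T)^{-1/2}\big\}.$$
2. *Let $h(u)=\min\{u/0.9,1\}$, $(r_1,r_2)=(2/3,1)$, nominal $(p_1,p_2)=(1,0.6)$, and $\delta=1/20$. Then the smoothed regret for $U_h$ is at least $cT^{-1/2}$, for an absolute constant $c>0$.*

Part 2 uses the two rates that are mixed in the example of [13], after normalization.

The rate in part 1 has a simple explanation. A safe option has a margin of order $\delta$, so only about $\delta T$ slots can be spent testing a risky option. This locates the risky success probability to within $(\delta T)^{-1/2}$. It lies that close to its threshold with probability of order $(\delta T)^{-1/2}/\delta$. The next section shows that no monotone metric presents a worse obstacle, under a tail condition.

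## 4 Bail-UCB-M Algorithm

The algorithm combines upper confidence bounds for mixtures, as in [1, 11, 13], with a bail-out test. Its inputs are $T$, $\delta$, and the level $u_0\in(0,1)$ of Assumption 1 below.

### 4.1 Algorithm Details

**Plans.** A *plan* is a vector $\alpha\in[0,\infty)^K$ of fractions of the horizon. Its *cost* is its $\ell_1$ norm $|\alpha|$, which need not be 1. Its *value* is

$$f_\theta(\alpha)\triangleq U\Big(\min\Big\{1,\sum_i\alpha(i)e^{-\theta_i}S_i\Big\}\Big),$$

which is nondecreasing in $\alpha$. We write $\vee$ for the coordinatewise maximum and $\lceil\cdot\rceil_T$ for rounding up to a multiple of $1/T$.

**Schedule.** Set

$$\iota\triangleq(160/u_0)^2\log(2KdT),\qquad w\triangleq\sqrt{K\iota/(\delta T)}.$$

If $w>\delta/4096$, the guarantee below is trivial and the policy is arbitrary. Otherwise define

$$b_k\triangleq4^kw,\qquad x_k\triangleq2^{-k}\sqrt{w\delta},\qquad\kappa_k\triangleq2^k\sqrt{w\delta}.\tag{3}$$

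These are the duration, precision, and test sensitivity of stage $k$. Let $k^\star$ be the largest $k$ with $\kappa_k\le\delta/32$. The planning budget is

$$B\triangleq1-(2k^\star+1)w-14x_{k^\star}.$$

**Padding.** Confidence is expressed in extra slots, since a discontinuous PM has no useful confidence radius. Suppose each arm $i$ has been sampled $T\sigma(i)$ times. Let $\hat f$ be the value function computed from the empirical tail profiles, and define

$$\epsilon(i)\triangleq\frac1{80}\sqrt{\frac{\iota}{T\sigma(i)}},\qquad(P\alpha)(i)\triangleq\Big\lceil\alpha(i)\big(1+2\epsilon(i)+2\langle\epsilon,\alpha\rangle\big)\Big\rceil_T.$$

Set $\mathrm{UCB}(\alpha)\triangleq\hat f(P\alpha)$ and $\alpha^+\triangleq P(P(P\alpha))$. The function $\mathrm{UCB}$ takes finitely many values on bounded sets, so the maxima below are attained. Ties are broken by a fixed rule. We write $\mathrm{UCB}_k$ for the index computed at stage $k$.

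**Bail-out test.** For $n\in\{2,4\}$, measure the disagreement between two plans by

$$D_n(\alpha,\beta)\triangleq|(\alpha-n\beta)_+|+|(\beta-n\alpha)_+|.$$

Let $a_k$ maximize $\mathrm{UCB}_k$ over plans of cost at most $B$, and let $v_k\triangleq\mathrm{UCB}_k(a_k)$. *Test $k$ passes* if every plan with $|\alpha|\le4$ and $\mathrm{UCB}_k(\alpha)\ge v_k$ satisfies

$$\kappa_kD_2(\alpha,a_{k-1})\le x_k+\tfrac1{32}(|\alpha|-B)_+.\tag{4}$$

Thus a plan that might reach the current optimistic value must either resemble the plan being followed or clearly exceed the budget.

**Commitment.** On leaving stage $k$ with allocation $\sigma_k$, the algorithm computes

$$\hat v\triangleq\max\big\{\mathrm{UCB}_k(\alpha):\ |\alpha^+\vee\sigma_k|\le1-w\big\}.\tag{5}$$

**Algorithm 1** Bail-UCB-M

1. Sample each arm up to $\sigma_0(i)=\lceil w/K\rceil_T$ and compute $a_0$.
2. For $k=1,\dots,k^\star$:
   - Sample up to $\sigma_k=\sigma_{k-1}\vee\lceil b_ka_{k-1}\rceil_T$.
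   - If $k=k^\star$, exit the loop.
   - Compute $a_k$. If test $k$ fails, exit the loop.
3. Take a maximizer $\alpha$ in (5) and sample up to $\alpha^+\vee\sigma_k$. Use the remaining slots arbitrarily.

### 4.2 Performance Guarantees

The only assumption on the arms excludes metrics that depend on very good outcomes too rare to observe.

**Assumption 1 (Upper tail).** *For each coordinate $j$, at least one of the following holds.*

- *(a) For every nominal arm $i$, all nonzero values of $S_i(j,\cdot)$ are at least $u_0$.*
- *(b) For every $S$, the value $U(S)$ is unchanged when $S(j,\cdot)$ is replaced by $S(j,\cdot)\mathbb 1\{S(j,\cdot)>u_0\}$.*

Condition (a) says that each arm attains its own peak value with probability at least $u_0$. Every finite-alphabet instance satisfies it for some $u_0$. Condition (b) says that the PM ignores improvements beyond the $(1-u_0)$-quantile, and it places no restriction on the arms. Outage capacity satisfies (b) for every $u_0<1-\gamma$.

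**Theorem 2 (Smoothed regret).** *There is an absolute constant $C$ with the following property. For every monotone PM, every nominal instance satisfying Assumption 1, every $\delta\in(0,1/2]$, and every $T\ge2$, Bail-UCB-M satisfies*

$$\bar{\mathfrak R}^\pi_{\nu,\delta}(T)\le\frac{C\,K^{7/2}\log^{5/2}(2KdT)}{u_0\sqrt{\delta^3T}}.\tag{6}$$

*The same bound holds for the delivered regret averaged over $\theta$.*

By Theorem 1, the dependence of (6) on $\delta$ and $T$ is optimal up to logarithms, already for $K=2$, $d=1$, and $u_0=1/4$.

**Corollary 1 (Almost every channel).** *Fix a monotone PM. For each arm, fix a finite alphabet containing the zero vector and at least one other outcome. There are horizon-aware policies such that, for Lebesgue-almost every choice of the arms' probability vectors,*

$$\mathfrak R^\pi_\nu(T)=O\big(T^{-1/2}\log^5T\big).$$

*The implied constant may depend on the instance.*

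The corollary covers rate selection for almost every $(p_1,\dots,p_K)\in(0,1)^K$. Channels with a rate that never fails, as in [13], form a null set. Theorem 2 applies to them as nominal instances.

Neither monotonicity nor the tail condition can simply be removed.

- Suppose the PM pays only when the success probability of a Bernoulli mixture equals a prescribed number lying between those of the arms. For almost every $\theta$, no allocation of $T$ slots is paid.
- Suppose one of two arms succeeds with nominal probability $2\zeta\ll1/T$, the other never succeeds, and $U=\mathbb 1\{S(0)\ge1.2\zeta\}$. The better arm needs most of the slots and cannot be identified.

## 5 Conclusion

For bounded monotone PMs under an upper-tail condition, continuity and concavity are unnecessary on typical channels. With a fixed number of arms and a fixed tail level, random blockage of size $\delta$ gives optimal regret $\tilde\Theta(\min\{1,(\delta^3T)^{-1/2}\})$. Outage capacity and hard service targets can therefore be learned directly. The optimal dependence on $K$ and the case of an unknown horizon are not settled here. The algorithm may evaluate the PM at $T^{O(K)}$ grid points, and efficient versions for structured metrics also remain to be found.

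## Appendix

Appendix A proves Theorem 1. Appendix B establishes the confidence bounds, and Appendix C identifies the plans that remain affordable at commitment. Appendix D shows that each level of the PM is rarely lost. Appendices E and F prove Theorem 2 and Corollary 1. The letter $C$ denotes absolute constants that may change between lines.

## A Proof of Theorem 1

In this appendix, $p_1$ and $p_2$ denote the success probabilities after blockage, and $z\triangleq\tau_T(2)/T$.

**Part 1.** Take rates $(1/3,1)$ and nominal success probabilities $(\frac12e^\delta,\frac14e^{\delta/2})$. Then $0\le p_1-\frac12\le0.65\delta$ and $0.194\le p_2\le0.322$. With $h(u)=\frac12\mathbb 1\{u\ge\frac14\}+\frac12\mathbb 1\{u\ge\frac12\}$, the policy obtains

$$\tfrac13h\big(p_1-z(p_1-p_2)\big)+\tfrac23h(zp_2).$$

Let $z_0=\min\{4\delta,0.7\}$ and $A=\{z>z_0\}$. The bounds on $p_1$ and $p_2$ give $(p_1-\frac12)/(p_1-p_2)\le z_0$. There are two cases.

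- If $p_2<\frac14$, the policy obtains at most $\frac16$ on $A$, while arm 1 alone obtains $\frac13$. The regret is at least $\mathbb P(A)/6$.
- If $p_2\ge\frac14$, arm 2 alone obtains $\frac12$. On $A^c$ we have $zp_2<\frac14$, so the policy obtains at most $\frac13$. The regret is at least $\mathbb P(A^c)/6$.

The event $A$ depends on arm 2 only through its first $\lfloor z_0T\rfloor\le4\delta T$ samples. Fix $\theta_1$ and compare $\theta_2=\delta/2\pm t$, where $0<t\le t_0\triangleq\min\{\delta/2,1/(4\sqrt{\delta T})\}$. The two success probabilities are $\frac14e^{\mp t}$.

The inequality $\mathrm{KL}(p,p')\le(p-p')^2/(p'(1-p'))$ bounds the divergence per sample by $2t^2$. By Pinsker's inequality, the two probabilities of $A$ differ by at most $2t\sqrt{\delta T}\le\frac12$. The two regrets therefore sum to at least $\frac1{12}$. Integrating over $t$ gives smoothed regret at least $t_0/(12\delta)$, as required.

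**Part 2.** Here $p_1\in[0.951,1]$ and $p_2\in[0.57,0.6]$. The PM, multiplied by $2.7$, equals

$$2\min\{p_1-z(p_1-p_2),0.9\}+zp_2.$$

Its slope in $z$ is at least $0.57$ below $z^\star=(p_1-0.9)/(p_1-p_2)$, and at most $-0.1$ above $z^\star$. Hence the regret is at least $\mathbb E|z-z^\star|/27$. Also $\partial z^\star/\partial p_2\ge0.05$.

Compare $\theta_2$ with $\theta_2+t$, where $t=1/(40\sqrt T)$. The two values of $z^\star$ differ by at least $t/40$. By Pinsker's inequality, the laws of the two histories are within total variation $\frac12$. The two regrets therefore sum to at least $t/2160$. Integrating over $\theta_2\in[0,\delta/2]$ proves the claim. ∎

## B Confidence Bounds

From now on we assume $w\le\delta/4096$. The definitions give $1\le k^\star\le\log T$ and, for $0\le k\le k^\star$,

$$\frac{4K}T\le w\le x_k\le\kappa_0\le\kappa_k\le\frac1{64},\qquad b_k\le\kappa_k,\qquad x_k\kappa_k=w\delta,\qquad\frac{b_kx_k}{\kappa_k}=w.\tag{7}$$

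Moreover, $x_{k^\star}<64w$ and $(2k^\star+1)w\le b_{k^\star}\le\delta/1024$. It follows that

$$B\ge\tfrac12,\qquad1-B\le Cw\log T.\tag{8}$$

Generate $T$ outcomes of each arm in advance. The inequality of [8] states that an empirical distribution function based on $n$ samples has uniform error greater than $\eta$ with probability at most $2e^{-2n\eta^2}$.

Let $\mathcal G$ be the following event. For every arm, every coordinate, and every $n\le T$, the empirical tail of the first $n$ samples has uniform error at most $\sqrt{\log(2KdT)/n}$ and vanishes wherever the true tail vanishes. A union bound gives $\mathbb P(\mathcal G^c)\le1/T$. We call a run *good* if $\mathcal G$ occurs, and we write $f$ for $f_\theta$.

**Lemma 1.** *On $\mathcal G$, the following hold for all sample counts $T\sigma$ with $\sigma_0\le\sigma\le\mathbf 1$.*

1. *If $|\alpha|\le9$, then $f(\alpha)\le\hat f(P\alpha)$ and $\hat f(\alpha)\le f(P\alpha)$.*
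2. *If $|\alpha|\le4$, then $f(\alpha)\le\mathrm{UCB}(\alpha)\le f(P^2\alpha)\le f(\alpha^+)$, and*
$$|\alpha^+-\alpha|\le\sum_i\alpha(i)\sqrt{\frac\iota{T\sigma(i)}}+w.$$

*Proof.* Since $\sigma(i)\ge w/K$, we have $80\epsilon(i)\le\kappa_0$, and hence $\epsilon(i)\le1/100$. On $\mathcal G$, the tail error of arm $i$ is at most $u_0\epsilon(i)/2$.

Consider a coordinate satisfying (a). Its nonzero tail values after blockage are at least $u_0/2$. For each arm, the empirical tail therefore lies between $1-\epsilon(i)$ and $1+\epsilon(i)$ times the true tail. Multiplying either tail by $1+2\epsilon(i)$ makes it dominate the other.

Consider a coordinate satisfying (b), and put $\eta=\langle\epsilon,\alpha\rangle\le\frac12$. The true and empirical $\alpha$-weighted tails differ by at most $u_0\eta$. Wherever one exceeds $u_0$, the other is at least $1-\eta$ times as large. It therefore dominates there after multiplication by $1+2\eta$. By (b), domination at these points suffices.

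The map $P$ supplies both multipliers, so monotonicity of $U$ proves part 1.

For part 2, let $q(\alpha)=20\langle\epsilon,\alpha\rangle+K/T$. If $|\alpha|\le9$, then $|P\alpha-\alpha|\le q(\alpha)$ and $q(P\alpha)\le1.2\,q(\alpha)$. If $|\alpha|\le4$, then $q(\alpha)\le1$. All three iterates thus have cost at most 9, and $|\alpha^+-\alpha|\le4q(\alpha)$. This gives the stated distance bound, and part 1 gives the chain of inequalities. ∎

## C Affordable Plans

For $b>0$ and $\theta\in\mathbb R^K$, define $V_b(\theta)\triangleq\sup_{|\alpha|\le b}f_\theta(\alpha)$. The oracle value in (1) is $V_1(\theta)$. Scaling a plan is equivalent to shifting all blockage levels:

$$f_{\theta-t\mathbf 1}(\alpha)=f_\theta(e^t\alpha),\qquad V_b(\theta)=V_1(\theta-(\log b)\mathbf 1).\tag{9}$$

In a good run, Lemma 1 gives $v_k\ge V_B(\theta)$ whenever $v_k$ is computed.

The function $D_n$ is symmetric and positively homogeneous. It is $n$-Lipschitz in each argument for the $\ell_1$ norm, and $D_4\le D_2$. From $(\alpha-4\beta)_+\le(\alpha-2a)_++2(a-2\beta)_+$ we obtain

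$$D_4(\alpha,\beta)\le2D_2(\alpha,a)+2D_2(\beta,a).\tag{10}$$

**Lemma 2.** *Consider a good run that exits at stage $k$. For $0\le j<k$, let $\tilde a_j$ be $a_j^+$ computed at stage $j$.*

1. *We have $\tilde a_j\ge a_j$, $|\tilde a_j-a_j|\le4x_j$, and $f(\tilde a_j)\ge v_j$.*
2. *We have $\hat v\ge f(\alpha)$ for every plan satisfying*
$$|\alpha|+5x_k+\kappa_kD_4(\alpha,a_{k-1})\le B+14x_{k^\star}.\tag{11}$$
3. *If $k=k^\star$, then $\hat v\ge V_B(\theta)$.*

*Proof.* For $1\le j\le k$ we have $\sigma_j\ge b_ja_{j-1}$. By Cauchy–Schwarz,

$$\sum_ia_{j-1}(i)\sqrt{\frac\iota{T\sigma_j(i)}}\le\sqrt{\frac{K\iota}{Tb_j}}=x_j.$$

Each square root on the left is at most $\kappa_0$. Thus, for $n\in\{2,4\}$ and $|\alpha|\le4$, the padding at stage $j$ satisfies

$$|\alpha^+-\alpha|\le(n+1)x_j+\kappa_0|(\alpha-na_{j-1})_+|.\tag{12}$$

If $1\le j<k$, test $j$ passed. Applying it to $a_j$ gives

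$$\kappa_jD_2(a_j,a_{j-1})\le x_j.\tag{13}$$

Equations (12) and (13) give $|\tilde a_j-a_j|\le4x_j$. For $j=0$, Lemma 1 gives the bound $\kappa_0+w\le2x_0$. The other assertions of part 1 follow from the definition of $P$ and Lemma 1.

Next we bound the pulls left over from earlier plans:

$$|(\sigma_j-b_ja_{j-1})_+|\le2jw,\qquad1\le j\le k.\tag{14}$$

For $j=1$, the left side is at most $|\sigma_0|\le2w$. For the inductive step, coordinatewise,

$$(\sigma_{j+1}-b_{j+1}a_j)_+\le\tfrac1T+(\sigma_j-b_ja_{j-1})_++b_j(a_{j-1}-4a_j)_+.$$

By (13) and (7), the last term has norm at most $w$. This proves (14). The argument does not use $\mathcal G$. In particular, $|\sigma_k|\le\frac12$ in every run, so $\alpha=0$ is feasible in (5) and the algorithm is well defined.

Since $b_k\le\frac14$, (14) gives

$$|(\sigma_k-\alpha)_+|\le2kw+b_k|(a_{k-1}-4\alpha)_+|.$$

Let $\alpha$ satisfy (11), so that $|\alpha|\le1$. Combining the last display with (12) for $n=4$ yields

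$$|\alpha^+\vee\sigma_k|\le|\alpha|+5x_k+\kappa_kD_4(\alpha,a_{k-1})+2k^\star w\le1-w.$$

Thus $\alpha$ is feasible in (5), and $\hat v\ge\mathrm{UCB}_k(\alpha)\ge f(\alpha)$. This proves part 2.

For part 3, take $\alpha=\tilde a_{k-1}$. Its cost is at most $B+8x_k$, and $D_4(\alpha,a_{k-1})\le8x_k$. It satisfies (11) when $k=k^\star$, and its value is at least $V_B(\theta)$. ∎

## D Lost Levels

Fix $v\in(0,1)$ and $1\le k<k^\star$. Let $\mathcal L_{v,k}$ be the set of $\theta\in[0,\delta]^K$ such that $v<V_B(\theta)$ and, with positive probability, the run on $\nu_\theta$ is good, exits at stage $k$, and has $\hat v<v$. We show that this set is thin in two directions.

The first lemma compares runs on two different channels. The plan pursued on the worse channel turns out to be an affordable fallback on the better one.

**Lemma 3 (Common scale).** *If $\theta$ and $\theta'=\theta-u\mathbf 1$ both belong to $\mathcal L_{v,k}$, with $u\geq0$, then $u<300x_k$.*

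*Proof.* Suppose $u\ge300x_k$. Put $s=e^u\le2$ and $t=s-1\ge300x_k$. Choose one good run witnessing each membership, and mark quantities of the run on $\theta'$ with primes. By (9), $f'(\alpha)=f(s\alpha)$. We will find a plan with $f'(\alpha)\ge v$ that satisfies (11) in the primed run. This contradicts $\hat v'<v$. Note that $B/s\le B-t/4$, by (8).

If $k=1$, take $\beta$ with $|\beta|\le B$ and $f(\beta)\ge v$, and let $\alpha=\beta/s$. We have $D_4(\alpha,a'_0)\le2$ and $\kappa_1=4x_1$. The left side of (11) is therefore at most $B-t/4+13x_1\le B$.

If $k\ge2$, let $j=k-1$ and $x=x_j=2x_k$, so that $t\ge150x$. Both runs passed test $j$. Take $\alpha=\tilde a_j/s$. By Lemma 2,

$$f'(\alpha)\ge v_j>v,\qquad|\alpha|\le B-t/4+4x\le B.\tag{15}$$

In particular, $v'_j\ge v_j$.

Now transfer the primed plan back by setting $\beta=s\tilde a'_j$. It satisfies

$$\mathrm{UCB}_j(\beta)\ge f(\beta)=f'(\tilde a'_j)\ge v'_j\ge v_j,\qquad|\beta|\le B+t+8x\le4.$$

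Test $j$ of the unprimed run therefore applies to $\beta$. It gives

$$\kappa_jD_2(\beta,a_{j-1})\le x+(t+8x)/32.$$

Together with (13), (10), and $\kappa_k=2\kappa_j$, this yields $\kappa_kD_4(\beta,a_j)\le9x+t/8$.

We have $|\tilde a_j-a_j|\le4x$ and $|\beta-sa'_j|\le8x$. Homogeneity and the Lipschitz property of $D_4$ give

$$\kappa_kD_4(\alpha,a'_j)\le\kappa_kD_4(\tilde a_j,sa'_j)\le\kappa_kD_4(a_j,\beta)+48\kappa_kx\le10x+t/8.$$

By (15), the left side of (11) in the primed run is at most $B+17x-t/8\le B$. ∎

The second lemma shows that a lost level has two nearly cheapest plans that use some arm very differently. Let

$$m_v(\theta)\triangleq\inf\{|\alpha|:f_\theta(\alpha)\ge v\},\qquad\lambda\triangleq100K\kappa_k.$$

**Lemma 4 (Near tie).** *If $\theta\in\mathcal L_{v,k}$, there are an arm $i$ and plans $\beta,\beta'$ of value at least $v$ such that*

$$\beta(i)\in[2/T,5],\qquad\beta'(i)\le\tfrac12\beta(i),\qquad\max\{|\beta|,|\beta'|\}<m_v(\theta)+\lambda\beta(i).$$

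*Proof.* Choose a good run witnessing the membership. Write $m=m_v(\theta)\le B$, $x=x_k$, $\kappa=\kappa_k$, $a=a_{k-1}$, and $\tilde a=\tilde a_{k-1}$. We first construct plans $\alpha$ and $\tilde\alpha$ such that $|\alpha|\le4$, $f(\tilde\alpha)\ge v$, and, with $D=D_2(\alpha,a)$,

$$x<\kappa D,\qquad B\le m+12\kappa D,\qquad|\tilde\alpha-\alpha|\le4\kappa D,\qquad|\tilde\alpha|\le m+48\kappa D.\tag{16}$$

*Case 1: $B-m\le12x$.* Since $k<k^\star$, test $k$ failed. Let $\alpha$ violate (4), and set $\tilde\alpha=\alpha^+$. Then $f(\tilde\alpha)\ge v_k>v$. The violation gives $x<\kappa D$ and $|\alpha|\le B+32\kappa D$. By (12), $|\tilde\alpha-\alpha|\le3x+\kappa_0D\le4\kappa D$. These inequalities imply (16).

*Case 2: $B-m>12x$.* Take $\alpha=\tilde\alpha$ with $f(\alpha)\ge v$ and $|\alpha|\le m+x$. Since $\hat v<v$, this plan violates (11). Hence

$$\kappa D\ge\kappa D_4(\alpha,a)>B-m-6x>\tfrac12(B-m)>6x,$$

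which again implies (16).

In both cases, Lemma 2 gives $f(\tilde a)\ge v$ and $|\tilde a-a|\le8x\le8\kappa D$. It follows that $|\tilde a|\le m+20\kappa D$. Also,

$$D_2(\tilde\alpha,\tilde a)\ge D-24\kappa D\ge D/2.$$

We can therefore name the two plans $\beta$ and $\beta'$ so that $\beta(i)-2\beta'(i)\ge D/(2K)$ for some $i$. Both costs are at most $m+96K\kappa\beta(i)$.

Since $D>x/\kappa\ge w$, we have $\beta(i)\ge2/T$. Since $D\le|\alpha|+|a|\le5$, we have $|\tilde\alpha|\le4+20\kappa\le5$, and $|\tilde a|\le5$ as well. ∎

**Lemma 5.** *We have $\mathbb P_\theta(\mathcal L_{v,k})\le CK^3(w/\delta)\log T$.*

*Proof.* We may assume $\mathcal L_{v,k}$ is nonempty. Change variables to $y(i)=e^{-\theta_i}\alpha(i)$. The plans of value at least $v$ become the set $\mathcal Y=\{y:f_0(y)\ge v\}$, which does not depend on $\theta$. The cost of $y$ is $\langle c,y\rangle$, with prices $c_i=e^{\theta_i}$. The function $m_v$ is finite and concave in the positive price vector, so it is continuous in $\theta$.

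Let $\rho$ range over the numbers $(3/2)^n/T$ in $[1/T,5]$. There are at most $C\log T$ of them. Define $\mathcal N_{i,\rho}$ as the set of $\theta\in\mathbb R^K$ for which some $y,y'\in\mathcal Y$ satisfy

$$y(i)\in[\rho,\tfrac32\rho),\qquad y'(i)\le\tfrac12y(i),\qquad\max\{\langle c,y\rangle,\langle c,y'\rangle\}<m_v(\theta)+\lambda c_iy(i).$$

These sets are open and invariant under translation by multiples of $\mathbf 1$. By Lemma 4, their union $\mathcal N$ contains $\mathcal L_{v,k}$.

Let $Q=[0,\delta(1+1/K)]^K$. Take $\theta,\bar\theta\in\mathcal N_{i,\rho}\cap Q$ that differ only in coordinate $i$, with $\theta_i<\bar\theta_i$. Let $y'$ be the witness at $\theta$ with $y'(i)\le\frac34\rho$. Let $\bar y$ be the witness at $\bar\theta$ with $\bar y(i)\ge\rho$. Their near optimality gives

$$\langle c,y'-\bar y\rangle\le\tfrac32\lambda\bar c_i\rho,\qquad\langle\bar c,\bar y-y'\rangle\le\tfrac32\lambda\bar c_i\rho.$$

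Adding these yields $(\bar c_i-c_i)\rho/4\le3\lambda\bar c_i\rho$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, we obtain $\bar\theta_i-\theta_i\le24\lambda$. Fubini's theorem and a union bound over $(i,\rho)$ now give

$$\mathrm{vol}(\mathcal N\cap Q)\le CK\lambda\,\delta^{K-1}\log T.\tag{17}$$

Next decompose $\mathbb R^K$ into lines $\{\theta+u\mathbf 1:u\in\mathbb R\}$, measured by the parameter $u$. By Lemma 3, each line meets $\mathcal L_{v,k}$ in a set of measure at most $300x_k$. If a line meets $\mathcal L_{v,k}$ at all, then it lies in $\mathcal N$, and it meets $Q$ in a set of measure at least $\delta/K$. Therefore

$$\mathrm{vol}(\mathcal L_{v,k})\le\frac{300Kx_k}{\delta}\,\mathrm{vol}(\mathcal N\cap Q).$$

Substitute (17), divide by $\delta^K$, and use $x_k\kappa_k=w\delta$. ∎

## E Proof of Theorem 2

It suffices to prove the bound $CK^3(w/\delta)\log^2T$. This is trivial when $w>\delta/4096$, so assume otherwise.

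**Mixture-centric regret.** Let $\alpha$ be the maximizer chosen in (5). In a good run, Lemma 1 gives $f(\tau_T/T)\ge f(\alpha^+)\ge\hat v$. The regret on $\nu_\theta$ is thus at most the expectation of the nonnegative quantity $V_1(\theta)-\hat v\mathbb 1_{\mathcal G}$. This quantity is bounded by

$$V_1(\theta)-V_B(\theta)+\mathbb 1_{\mathcal G^c}+\int_0^1\mathbb 1\{\mathcal G,\ \hat v<v<V_B(\theta)\}\,\mathrm dv.\tag{18}$$

The uniform law on $[0,\delta]^K$ and its translate by $t\mathbf 1$ are within total variation $K|t|/\delta$. Since $V_1$ takes values in $[0,1]$, (9) gives

$$\big|\mathbb E_\theta[V_1(\theta)-V_b(\theta)]\big|\le K|\log b|/\delta.\tag{19}$$

By (8), the first difference in (18) has mean at most $CK(w/\delta)\log T$. The next term has mean at most $1/T\le w$.

By Lemma 2, the integrand in (18) vanishes when the run exits at $k^\star$. For each $v$, Lemma 5 therefore bounds its mean by

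$$\sum_{k<k^\star}\mathbb P_\theta(\mathcal L_{v,k})\le CK^3(w/\delta)\log^2T.$$

Combining these bounds gives

$$\mathbb E_\theta\mathbb E\big[V_1(\theta)-\hat v\mathbb 1_{\mathcal G}\big]\le CK^3(w/\delta)\log^2T,\tag{20}$$

which proves (6).

**Delivered regret.** Let $P$ be the padding map at the exit stage. Let $\hat f_{\rm end}$ and $P_{\rm end}$ correspond to the final sample counts. Then $P_{\rm end}\beta\le P\beta$ for every plan $\beta$. On $\mathcal G$, Lemma 1 gives

$$U(\hat S_T)=\hat f_{\rm end}(\tau_T/T)\ge\hat f_{\rm end}(P_{\rm end}P^2\alpha)\ge f(P^2\alpha)\ge\hat v.$$

Now consider any competing policy, and put $\sigma=(\tau_T/T)\vee\sigma_0$ for its counts. Adding samples can only increase the number of outcomes above each threshold. Its delivered PM is therefore at most $\hat f(\sigma)$, where $\hat f$ is computed at counts $T\sigma$. On $\mathcal G$ this is at most $f(\sigma^+)$, and Lemma 1 gives

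$$|\sigma^+|\le1+2w+\sqrt{2K\iota/T}+w\le1+4w.$$

The competitor thus obtains at most $V_{1+4w}(\theta)+1/T$ in expectation. Equations (19) and (20) complete the proof. ∎

## F Proof of Corollary 1

At horizon $T_n=2^n$, with $n\ge2$, run the algorithm with $\delta=1/2$ and $u_0=1/n$. Any fixed finite-alphabet nominal instance satisfies Assumption 1(a) and $w\le\delta/4096$ for all large $n$. By (20), the nonnegative functions

$$R_n(\theta)\triangleq\mathbb E\big[V_1(\theta)-\hat v\mathbb 1_{\mathcal G}\big]$$

have means $O(n^{7/2}2^{-n/2})$. The series $\sum_n2^{n/2}n^{-5}R_n(\theta)$, taken over these large $n$, therefore has finite mean. Hence $R_n(\theta)=O(n^52^{-n/2})$ for almost every $\theta$.

For $T_n\le T<2T_n$, simulate the policy with horizon $T_n$. Whenever it requests an allocation $\sigma$, up to and including its commitment, sample arm $i$ up to $\lceil T\sigma(i)\rceil$ times. Reveal only the first $T_n\sigma(i)$ samples to it. This uses at most $T(1-w)+K\le T$ slots, and the remaining slots are used arbitrarily. By monotonicity, the regret at horizon $T$ is at most $R_n(\theta)$.

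These policies do not depend on the nominal instance. Parametrize each arm by its probability of a nonzero outcome and its conditional law given such an outcome. For fixed conditional laws, the vectors of these probabilities in $(0,1]^K$ are covered by countably many blockage families with $\delta=1/2$. The exceptional set is null in each family. By Fubini's theorem, it is null in the product of the probability simplices. ∎
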